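# Universality of the Two-Criterial Dynamic Lot Size Problem with Backlogging

Claude

*Autonomous unpublished manuscript*

The single-item dynamic lot size model with $T$ periods and time-constant set-up, holding and backlogging costs $c,h,b$ is considered under two criteria, total cost and total stock. Without backlogging, at most $T$ solutions represent the efficient set, and weighted sums find them all. We prove that with backlogging the model is universal. For fixed rational costs with $h>7b$, demands can be computed in polynomial time such that the efficient set-up schedules correspond, with two exceptions, exactly to the efficient solutions of any given two-criterial 0–1 linear program. It is then NP-hard even to tell two efficient schedules from three. For all $h\ne b$ the same holds for the efficient solutions within a cost budget. On every rational segment of positive cost inputs along which $h/b$ varies, the worst-case number of stability regions is $T^{\Theta(\log T)}$.

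## 1. The problem

The model of Wagner and Whitin [14] balances set-up costs against holding costs. Richter [11] pointed out that a cheap plan tends to produce long before the goods are needed, and he added the total stock as a second criterion. For time-constant costs he found that at most $T$ solutions cover all efficient pairs of values. Each of them minimizes a weighted sum of the criteria, so they can be obtained by passing through the stability regions [12] of the one-criterial model.

Behind this lies the convexity of the least holding cost in the number of set-ups. Chand and Vörös [3] extended this convexity to backlogging, and van Hoesel and Wagelmans [6] to general costs without speculative motives. The NP-hardness results for two-criterial lot sizing in [10], [13] concern coefficients that vary in time. One might therefore expect time-constant costs to keep the single-item problem simple.

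This paper shows that they do not, once demand may be backlogged. The demands alone can imitate a path problem with two arbitrary weights on every arc (Theorem 1). This determines the order of the number of stability regions (Theorem 2) and gives the universality and hardness results (Theorems 3 and 4).

Two ideas are borrowed from the theory of shortest paths. The first is the recursion producing quasi-polynomially many parametric shortest paths, due to Carstensen [2] and Mulmuley and Shah [9], and for planar graphs to Gajjar and Radhakrishnan [4]. The second is the use of two extra paths that dominate all unwanted ones, due to Bökler, Ehrgott, Morris and Mutzel [1]. In those works the arc weights can be chosen freely. The new step is to obtain that freedom with only three cost coefficients, all fixed in advance.

The model is that of Zangwill [15] with constant costs. Given are rational demands $d_t\ge0$ and rational costs $c,h,b>0$. Production $x_t$ and net stock $y_t$ satisfy

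$$y_t=y_{t-1}+x_t-d_t,\qquad x_t\ge0\quad(t=1,\dots,T),\qquad y_0=y_T=0. \tag{1}$$

Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. The number of set-ups, the stock and the backlog are

$$N=\sum_t\operatorname{sign}x_t,\qquad S=\sum_ty_t^+,\qquad B=\sum_ty_t^-,$$

and the criteria are

$$F_1=cN+hS+bB\to\min, \tag{2}$$

$$F_2=S\to\min. \tag{3}$$

Richter's problem has the additional constraints $y_t\ge0$. The one-criterial problem (1), (2) is denoted by $M(c,h,b)$. A common factor of $c,h,b$ affects neither optimality nor efficiency, so a fixed cost triple will be taken with integer $h$ and $b$.

A solution is *efficient* if no other is at least as good in both criteria and better in one. An efficient solution is *supported* if it minimizes $aF_1+(1-a)F_2$ for some $0\le a\le1$. The *schedule* of a solution is the set $\{t:x_t>0\}$, and a schedule is efficient if it belongs to an efficient solution. In Richter's problem an efficient solution is determined by its schedule. With backlogging a demand can be split between two lots, which may give a continuum of efficient solutions. We therefore count schedules.

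**Example:** Let $T=3$, $(c,h,b)=(10,2,3)$ and $d=(3,1,1)$. The efficient pairs $(F_1,F_2)$ are $(16,3)$ with schedule $\{1\}$, $(21,1)$ with schedule $\{2\}$, and $(23-s,s)$, $0\le s<1$, with schedule $\{1,3\}$. The point $(21,1)$ lies above the segment from $(16,3)$ to $(23,0)$. Hence no weighted sum finds the schedule $\{2\}$.

## 2. Stability of the one-criterial problem $M(c,h,b)$

In this section we first choose demands with very many optimal schedules. A small change of the demands will then give these schedules prescribed stocks and backlogs.

Let $\varphi(t)=ht^++bt^-$, and for a nonempty schedule $P$ let

$$C(P)=c|P|+\sum_td_t\min_{p\in P}\varphi(t-p).$$

Call $P$ *regular* if $d_p>0$ for all $p\in P$ and every $t$ with $d_t>0$ has a unique minimizing period $p(t)\in P$. The *basic solution* of a regular schedule produces each demand $d_t$ in period $p(t)$.

**Lemma 1:** *Every solution with schedule $P$ has $F_1\ge C(P)$. If $P$ is regular, its basic solution has $F_1=C(P)$. Any other solution with this schedule then has $F_1=C(P)+\rho$ with $\rho>0$, and its stock is smaller than that of the basic solution by at most $T\rho$.*

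Proof: Match produced and demanded quantities in chronological order. Then $y_t^+$ is the quantity produced up to $t$ and demanded after $t$, and $y_t^-$ is the quantity demanded up to $t$ and produced after $t$. Thus a unit produced in $p$ for period $t$ contributes $(t-p)^+$ to $S$ and $(t-p)^-$ to $B$. This gives $F_1\ge C(P)$.

If $P$ is regular, $p(t)$ is nondecreasing in $t$, so it is the chronological matching of the basic solution. Any other solution with schedule $P$ matches a quantity $\theta>0$ differently. Since $\varphi$ is integer-valued, $\rho\ge\theta$. The stock changes by at most $T\theta$. ∎

For the next two lemmas assume that $b/h$ is not an integer. Let $i$ be a positive integer such that $ib/h$ is not an integer. Of any two consecutive integers at least one has this property. Put

$$j=\lfloor ib/h\rfloor,\qquad \ell=i+j,\qquad G=h+b+1,\qquad \pi=ibG,$$

so that

$$hj<bi<h(j+1). \tag{4}$$

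Let $T\ge nG$. The *unit demands* are $d_{vG}=1$ for $v=1,\dots,n$, and $d_t=0$ otherwise. As set-up cost take $c_0=\psi(0)$, where

$$\psi(p)=\sum_{v\in\mathbb Z}\bigl(\pi-\varphi(vG-p)\bigr)^+ .$$

Suppose that $\{1,\dots,n\}$ is divided into consecutive *blocks* of lengths $\ell$ or $\ell+1$. The schedule which produces in period $(r-j)G$ for every right end $r$ of a block is called *tight*.

**Lemma 2:** *For the unit demands and $c=c_0$, every tight schedule has $C(P)=n\pi$. Every other schedule has $C(P)\ge n\pi+1$.*

Proof: The function $\psi$ has period $G$. On $0\le p\le G$ each of its terms is the positive part of an affine function, hence convex. By (4), the affine function for $v=j+1$ is negative at $p=0$ and positive at $p=G$. This term lies strictly below its chord for $0<p<G$. Therefore $\psi(p)\le c_0$, with equality exactly for the multiples of $G$.

Assign each $v\in\{1,\dots,n\}$ to a period $p\in P$ minimizing $\varphi(vG-p)$. Then

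$$C(P)-n\pi=\sum_{p\in P}\Bigl[c_0-\sum_{v\text{ assigned to }p}\bigl(\pi-\varphi(vG-p)\bigr)\Bigr].$$

Each bracket is an integer not less than $c_0-\psi(p)\ge0$. It vanishes exactly if $p=uG$ for an integer $u$ and the assigned set is $\{u-i+1,\dots,u+j\}$, with or without $u-i$. So if all brackets vanish, $P$ is tight. Conversely, for a tight schedule the assignment by blocks attains $n\pi$. ∎

For $v=1,\dots,n-1$ choose $\delta_v,\delta_v'\ge0$ with $\sum_v(\delta_v+\delta_v')<1$. To the demands of the four periods $vG,\ vG+1,\ (v+1)G-1,\ (v+1)G$ add the vector

$$\delta_v\Bigl(-\frac{G-1}G,\ 1,\ 0,\ -\frac1G\Bigr)+\delta_v'\Bigl(-\frac1G,\ 0,\ 1,\ -\frac{G-1}G\Bigr). \tag{5}$$

This moves the quantity $\delta_v+\delta_v'$ and leaves both $\sum d_t$ and $\sum t\,d_t$ unchanged. All $d_{vG}$ remain positive.

**Lemma 3:** *Every tight schedule is regular before and after the changes (5). The change with index $v$ affects the stock and backlog of its basic solution only if $v$ is the right end of a block. If the next block has length $\ell'$, the effect is*

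$$(\Delta S,\Delta B)=\delta_v\,\bigl(j+1,\ -(\ell'-j-1)\bigr)+\delta_v'\,\bigl(-j,\ \ell'-j\bigr), \tag{6}$$

*and $h\,\Delta S+b\,\Delta B\ge0$.*

Proof: Let $v<n$ be a right end. The adjacent production periods are $p=(v-j)G$ and $p'=(v+\ell'-j)G$, where $\ell'-j\in\{i,i+1\}$. Between them the difference

$$\varphi(t-p')-\varphi(t-p)=b(p'-t)-h(t-p)$$

decreases by $h+b<G$ per period. By (4) it is at least $G$ at $t=vG$ and at most $-G$ at $t=(v+1)G$. Hence $p$ is strictly preferred up to $vG+1$, and $p'$ from $(v+1)G-1$ on. There is no demand in between, so the schedule is regular.

The first two periods in (5) are served from stock, with ages $jG$ and $jG+1$. The last two are backlogged, with delays $(\ell'-j-1)G+1$ and $(\ell'-j-1)G$. This gives (6), and the final inequality follows from (4).

If $v$ is not a right end, all four periods are served from one period $p$, a multiple of $G$. Then $(t-p)^+$ and $(t-p)^-$ are affine on $vG\le t\le(v+1)G$, and (5) has no effect. ∎

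Any prescribed effect $(\Delta S,\Delta B)=(s,s')\ge0$ is obtained in (6) from

$$\delta_v=\frac{(\ell'-j)s+js'}{\ell'},\qquad \delta_v'=\frac{(\ell'-j-1)s+(j+1)s'}{\ell'} . \tag{7}$$

Both numbers are convex combinations of $s$ and $s'$. For $s=s'$ they do not depend on $\ell'$.

A *network* of length $k$ and width $w$ is a nonempty set of arcs $(m,u)\to(m+1,u\pm1)$ between integer points of height $|u|\le w$, each arc lying on a path from $(0,0)$ to $(k,0)$. Only such complete paths $W$ are considered. Every node satisfies $m\equiv u\pmod2$. Each arc $e$ has two nonnegative integer weights $f_e,g_e$, whose sums along $W$ are $f(W),g(W)$. Put $R=1+\sum_e(f_e+g_e)$.

**Theorem 1:** *Fix $c,h,b$ with $h\ne b$. For every network and every $T\ge T_0$, where $T_0=O(kw)$, there are numbers $C^*$, $S^*$ and $\sigma>0$, and distinct schedules $P(W)$ with $2k$ elements, one for each path. For every rational $0<\varepsilon\le\sigma$ there are demands such that the following holds.*

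*(i) Each $P(W)$ is regular, and its basic solution has*
$$F_1=C^*+\varepsilon f(W),\qquad F_2=S^*+\sigma g(W).$$

*(ii) Every solution with any other schedule has $F_1\ge C^*+\sigma R$.*

*If $h>(2w+1)b$, then $S^*=0$. The numbers and demands can be computed in time polynomial in $T$ and in the encoding lengths of the network and of $\varepsilon$.*

Proof: Suppose first that $b/h$ is not an integer. Take the smallest admissible $i\ge2w+1$, and put $n=k(2\ell+1)$ and $T_0=nG$. We may assume $c=c_0$, since multiplying $c$ and all demands by one factor multiplies both criteria by that factor.

Give the node $(m,u)$ the label $(2m,2u)$, and the arc $(m,u)\to(m+1,u')$ the label $(2m+1,u+u')$. The *position* of a label $(X,Y)$ is the integer

$$\tfrac12\bigl((2\ell+1)X+Y\bigr)\in\{0,\dots,n\}.$$

Second coordinates differ by at most $4w\le2\ell-2$. So different labels have different positions. For the same reason, the position of $(X',Y')$ exceeds that of $(X,Y)$ by $\ell$ or $\ell+1$ exactly if $X'=X+1$ and $Y'=Y\pm1$. By the parity of the nodes, this means a step from a node to an arc leaving it, or from an arc to its head.

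Thus the paths correspond one-to-one to the divisions into blocks in which all right ends are positions. Let $P(W)$ be the corresponding tight schedule. An ascending arc gives two blocks of length $\ell+1$, and a descending arc two of length $\ell$. Every path therefore has $k$ blocks of each length. For the unit demands, all these schedules have the same backlog and the same stock $S^*=kGj(j+1)$. If $h>(2w+1)b$, then $j=0$ and $S^*=0$.

Put

$$K=\frac1{4n(h+b)T},\qquad \sigma=\frac K{(kh+1)R},\qquad C^*=n\pi+kh\sigma R,$$

so that $C^*+\sigma R=n\pi+K$. Make the changes (5) as follows.

- At the position of a node, take $\delta_v=\delta'_v=0$.
- At an index which is not a position, take $\delta_v=\delta_v'=K$.
- At the position of an arc $e$, use (7) with the block length $\ell'$ of that arc and with
$$s=\sigma g_e,\qquad s'=\frac{\varepsilon f_e+h\sigma(R-g_e)}b .$$

Here $0\le s,s'\le K$, so the total quantity moved is at most $2nK<1$. By Lemma 3, each arc $e$ of $W$ adds $\sigma g_e$ to the stock of the basic solution of $P(W)$, and $\varepsilon f_e+h\sigma R$ to its cost. This proves (i).

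A tight schedule which belongs to no path has a right end which is not a position. This end adds $(h+b)K$ to the cost, and no end lowers it. Hence $C(P)\ge n\pi+K$. For a schedule which is not tight, Lemma 2 and the bound $\varphi\le(h+b)T$ give

$$C(P)\ge n\pi+1-2nK(h+b)T=n\pi+\tfrac12\ge n\pi+K .$$

Now (ii) follows from Lemma 1.

Finally, if $b/h$ is an integer, then $h/b$ is not. The reversal $t\mapsto T+1-t$ interchanges stock and backlog. Carry out the construction with $h$ and $b$ interchanged in Lemmas 2 and 3, keep the formulas for $K,\sigma,C^*,s,s'$, and prescribe the effects $(s',s)$. Then reverse time. All cost estimates are unchanged, and the common backlog of the schedules $P(W)$ becomes $S^*$. ∎

**Example:** For $h=8$, $b=1$ and $w=3$ one gets $i=\ell=7$, $j=0$, $G=10$, $c_0=280$ and $T_0=150k$. The unit demands occur in every tenth period, and each optimal lot collects seven or eight of them.

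The next lemma is essentially the planar lower bound of [4]. We give a short proof of the form needed here, using the recursion idea of [2], [9].

**Lemma 4:** *For every $M\ge1$ there is a network of length at most $2\cdot4^M$ and width at most $4^M$, with weights of $O(M^3)$ bits, which has the following property. For each $\lambda=0,1,\dots,2^{M^2}-1$ exactly one path minimizes $f+\lambda g$, and these paths are pairwise different.*

Proof: Let $Q=2^M$, $L_m=(Q-1)(2^m-1)$ and $U_m=Q^{M-m}$. For a 0–1 word $z$ let $|z|$ be its number of ones. For $m=0,\dots,M$ we construct integer vectors $\alpha,\beta,\gamma,\xi$ of length $L_m$ such that every $\lambda$ in the stated range has a word $z^\lambda$ with three properties.

(a) For every integer $0\le\omega\le L_M-L_m$, the word $z^\lambda$ is the unique minimizer of
$$\Phi(z,\omega)=\sum_lz_l\bigl(\alpha_l+\lambda\beta_l+\gamma_l(\omega+z_1+\dots+z_{l-1})\bigr).$$

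(b) $\gamma\cdot z^\lambda=0$.

(c) $\xi\cdot z^\lambda=U_m\lfloor\lambda/U_m\rfloor$.

For $m=0$ take empty vectors. To pass from $m-1$ to $m$, write the new word as $(z',\zeta,z'')$, where $\zeta$ has $Q-1$ letters. With a positive integer $H$, use these coefficients:

| part | $\alpha$ | $\beta$ | $\gamma$ | $\xi$ |
|---|---|---|---|---|
| $z'$ | $H\alpha$ | $H\beta$ | $H\gamma-2\xi$ | $\xi$ |
| $\zeta_r$, $1\le r<Q$ | $2rU_m-1$ | $-2$ | $0$ | $U_m$ |
| $z''$ | $H\alpha$ | $H\beta$ | $H\gamma+2\xi$ | $0$ |

The new function equals

$$H\bigl[\Phi(z',\omega)+\Phi(z'',\omega+|z'|+|\zeta|)\bigr]+\Psi,$$

where $\Psi$ does not depend on $H$. Both offsets are at most $L_M-L_{m-1}$. By (b), $\Phi(z^\lambda,\cdot)$ is constant. So the bracket is minimal exactly for $z'=z''=z^\lambda$, whatever $\zeta$ is, and is otherwise larger by at least $1$. Choose $H>2\max|\Psi|$, the maximum being taken over all words, offsets and $\lambda$. A value $H=2^{O(M^2)}$ suffices. Then every minimizer has $z'=z''=z^\lambda$, and for such words

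$$\Psi=2|z^\lambda|\,(\xi\cdot z^\lambda)+\sum_r\zeta_r\bigl(2rU_m-1-2(\lambda-\xi\cdot z^\lambda)\bigr).$$

The coefficient of $\zeta_r$ is odd, and it is negative exactly if $rU_m\le\lambda-\xi\cdot z^\lambda$. This determines $\zeta$ and proves (a). Since $0\le\lambda-\xi\cdot z^\lambda<QU_m$, it also proves (c). In (b) the terms $\mp2\xi$ cancel.

For $m=M$ we have $\xi\cdot z^\lambda=\lambda$, so the words are different. Let $L=L_M<4^M$, and read a word as a sequence of $L$ steps from $(0,0)$, a one going up and a zero going down. The ascending arc from $(l-1,u)$ gets

$$f=\alpha_l+\gamma_l\,\frac{l-1+u}2,\qquad g=\beta_l,$$

and descending arcs get zero. Continue for $L$ further steps with zero weights, going down if $u>0$ and up otherwise. This unique continuation ends in $(2L,0)$, and $f+\lambda g=\Phi(z,0)$. Adding one constant to all weights makes them nonnegative and does not change the minimizers. ∎

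Let $\Gamma$ be a segment of positive cost inputs $(c,h,b)$ with rational end points. By the *number of stability regions* on $\Gamma$ we mean the least number of solutions such that, for every point of $\Gamma$, one of them is optimal for $M(c,h,b)$.

**Theorem 2:** *Fix $\Gamma$.*

*(i) If $h/b$ is constant on $\Gamma$, there are at most $T$ stability regions.*

*(ii) Otherwise the greatest possible number of stability regions is $T^{\Theta(\log T)}$. It is at most $(4T+2)^{\lceil\log_22T\rceil}$, and it is at least*
$$T^{(1/16-o(1))\log_2T}$$
*for suitable demands of polynomial encoding length.*

Proof: (i) For each $N_0=1,\dots,T$ take a solution minimizing $hS+bB$ subject to $N\le N_0$. The same choice serves all points of $\Gamma$.

(ii) The upper bound is Gusfield's argument [5] applied to the network of [15]. Take nodes $0,\dots,T$ and $1',\dots,T'$, with arcs

- $r\to p'$ for $r<p$, of length $c+b\sum_{r<t\le p}(p-t)d_t$;
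- $p'\to r$ for $p\le r$, of length $h\sum_{p<t\le r}(t-p)d_t$.

By Lemma 1, shortest paths from $0$ to $T$ give optimal solutions. The least length between two nodes over paths of at most $q$ arcs is concave and piecewise linear on $\Gamma$. Splitting at a middle node shows that doubling $q$ multiplies the greatest number of pieces by at most $2(2T+1)$. No path has more than $2T$ arcs, and the bound follows.

For the lower bound choose a rational inner point $(c,h,b)$ of $\Gamma$ with $h\ne b$, and scale $\Gamma$ so that $h,b$ are integers. Since $h/b$ varies, the direction $(c',h',b')$ of $\Gamma$ can be oriented so that $\kappa=h'-hb'/b>0$. The objective at $(c,h,b)+\mu(c',h',b')$ is

$$(1+\mu b'/b)F_1+\mu\kappa(F_2+\nu N),\qquad \nu=(c'-cb'/b)/\kappa .$$

So for every sufficiently small $\tau\ge0$, the function $F_1+\tau(F_2+\nu N)$ is a positive multiple of the objective at a point of $\Gamma$.

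Apply Theorem 1 to the network of Lemma 4, and take $\tau=\lambda\varepsilon/\sigma$ for the integers $0\le\lambda<2^{M^2}$. The basic solution of $P(W)$ has the value

$$C^*+\tau(S^*+2k\nu)+\varepsilon\bigl(f(W)+\lambda g(W)\bigr). \tag{8}$$

If $\tau T<1$, all other solutions with this schedule have greater values by Lemma 1. Solutions with any of the remaining schedules have values at least $C^*+\sigma R-\tau|\nu|T$. The numbers $C^*,S^*,\sigma$ do not depend on $\varepsilon$. Hence this bound exceeds (8) for all $\lambda$ and $W$ if $\varepsilon$ is small, and polynomially many bits suffice for $\varepsilon$.

By Lemma 4 there are now $2^{M^2}$ points of $\Gamma$ with unique and pairwise different optimal solutions. Since $T_0=O(16^M)$, one can take $M=\frac14\log_2T-O(1)$. ∎

**Remark:** The segment from $(c,h,b)$ to $(c,h+1,b)$ consists of positive multiples of weighted sums of (2) and (3). Thus for *every* fixed cost triple, including $h=b$, there can be $T^{\Omega(\log T)}$ supported solutions with different values. Those constructed above all have the same number of set-ups. In [11], by contrast, the number of set-ups determines the values of an efficient solution.

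## 3. Universality of the efficient set

We now turn to the efficient solutions which weighted sums do not find. Consider any two-criterial 0–1 program

$$Z_1(z)\to\min,\qquad Z_2(z)\to\min,\qquad Az=a,\quad z\in\{0,1\}^q, \tag{9}$$

with linear objectives and integer data. Inequalities can be brought into this form by binary slack variables.

**Theorem 3:** *Fix $c,h,b$ with $h\ne b$. From (9) one can compute in polynomial time a budget $\bar C$ and demands for $T=O(q)$ periods, for which there are distinct regular schedules $P'$, $P''$ and $P_z$, $z\in\{0,1\}^q$, with the following properties.*

*(i) The schedules of the efficient solutions with $F_1\le\bar C$ are exactly $P'$, $P''$ and those $P_z$ for which $z$ is efficient in (9). Their basic solutions are efficient.*

*(ii) For feasible $z$, the values $(F_1,F_2)$ of the basic solution of $P_z$ are the image of $(Z_1(z),Z_2(z))$ under an invertible affine map independent of $z$.*

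*(iii) No solution with $F_1\le\bar C$ is supported, except possibly the basic solutions of $P'$ and $P''$.*

*(iv) If $h>7b$, these two solutions are supported, and every efficient solution has $F_1\le\bar C$.*

Proof: We first pass from (9) to a network of width $3$.

Replace $Z_2$ by $HZ_2+Z_1$, with an integer $H>2\max|Z_1|$. This does not change the efficient set, and now equal values of $Z_2$ imply equal values of $Z_1$. Let the integer $\Theta$ exceed all $|(Az-a)_l|$ on $\{0,1\}^q$, and put

$$\Delta(z)=\sum_l\Theta^l(Az-a)_l .$$

Looking at the first nonzero term shows that $\Delta(z)=0$ exactly if $z$ is feasible. Choose an integer $E$ greater than all $|Z_1(z)|$ and $|Z_2(z)|$. Then choose an integer $D\ge3E$ so large that

$$f(z)=D+Z_1(z)-2E\Delta(z),\qquad g(z)=D+Z_2(z)+2E\Delta(z) \tag{10}$$

are positive on $\{0,1\}^q$. All these bounds can be read off from the coefficients.

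The network has length $2q+4$. Its paths, written as sequences of heights, are

$$\begin{aligned}
W'&:\quad 0,\,1,\,2,\,3,\,2,\,3,\dots,2,\,1,\,0,\\
W''&:\quad 0,-1,-2,-3,-2,-3,\dots,-2,-1,\,0,\\
W_z&:\quad 0,\,1,\,0,\ 2z_1-1,\ 0,\ 2z_2-1,\ 0,\dots,2z_q-1,\ 0,\,1,\,0 .
\end{aligned}$$

Their arcs form no further paths. Give the second arc of $W'$ the weights $(0,D+E)$, and the second arc of $W''$ the weights $(D+E,0)$. For each of the two affine functions (10), put its minimum over $\{0,1\}^q$ on the arc $(1,1)\to(2,0)$. Put the absolute value of its coefficient of $z_l$ on the arc $(2l,0)\to(2l+1,\pm1)$ whose sign is that of the coefficient. All other weights are zero. Then $W_z$ has the weights (10).

The paths $W'$ and $W''$ are efficient for $(f,g)$, since they are the only ones with $f=0$ and $g=0$, respectively. For the paths $W_z$ there are three cases.

- If $\Delta(z)>0$, then $g(z)>D+E$, and $W'$ dominates $W_z$.
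- If $\Delta(z)<0$, then $f(z)>D+E$, and $W''$ dominates $W_z$.
- If $\Delta(z)=0$, both weights are less than $D+E$. Only paths of feasible vectors can then dominate $W_z$, and they do so exactly as in (9).

So the efficient paths are $W'$, $W''$ and the $W_z$ with $z$ efficient. Moreover, every other path is dominated by one with a *strictly smaller* $g$. In the third case this follows from the change made to $Z_2$.

Apply Theorem 1 with $T=T_0$ and $\varepsilon=\sigma/(TR)$. Let $P',P'',P_z$ be the schedules of the paths, and put $\bar C=C^*+\varepsilon(D+E)$. Statement (ii) is immediate.

Since $D+E<R$, every solution with $F_1\le\bar C$ has a schedule $P(W)$. By Lemma 1 it satisfies, for some $0\le\rho<\varepsilon R=\sigma/T$,

$$F_1=C^*+\varepsilon f(W)+\rho,\qquad F_2\ \ge\ S^*+\sigma g(W)-T\rho\ >\ S^*+\sigma\bigl(g(W)-1\bigr). \tag{11}$$

Here $\rho=0$ only for the basic solution.

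(i) Suppose that $W$ is not efficient. Then some path $V$ has $f(V)\le f(W)$ and $g(V)\le g(W)-1$. By (11), the basic solution of $P(V)$ costs no more and has strictly less stock than any solution with schedule $P(W)$ and $F_1\le\bar C$. So none of these is efficient.

Suppose that $W$ is efficient. Then $f(W)\le D+E$, so its basic solution is within the budget. A solution which is at least as good in both criteria has a schedule $P(V)$, and (11) gives $f(V)\le f(W)$ and $g(V)\le g(W)$. Both are equalities, and then $\rho=0$. The two solutions have the same values, so the basic solution of $P(W)$ is efficient.

(iii) By (11) and $\sigma/\varepsilon>T$,

$$\frac{F_1-C^*}\varepsilon+\frac{F_2-S^*}\sigma\ \ge\ f(W)+g(W),$$

with strict inequality if $\rho>0$. The right side equals $D+E$ for $W'$ and $W''$. For every $W_z$ it exceeds $2D-2E\ge D+E$. Hence all other solutions within the budget lie strictly above the segment joining the values of the basic solutions of $P'$ and $P''$. They minimize no weighted sum in which $F_2$ has positive weight. The only minimizer of $F_1$ is the basic solution of $P'$.

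(iv) If $h>7b$, then $S^*=0$ by Theorem 1. The basic solution of $P''$ has the values $(\bar C,0)$. It minimizes $F_2$ and dominates every solution with $F_1>\bar C$. That of $P'$ minimizes $F_1$. ∎

**Example:** Let $h=8$ and $b=1$. Take no equations in (9), and let $Z_1=-Z_2=\sum_l2^lz_l$. For $T=300(q+2)$ periods one obtains $2^q+2$ efficient schedules whose basic solutions have pairwise different values. Weighted sums find two of them.

The problem remains hard when there are very few efficient schedules.

**Theorem 4:** *Fix $c,h,b$ with $h>7b$, so that only the demands are input.*

*(i) It is NP-hard to distinguish instances with exactly two efficient schedules from instances with exactly three.*

*(ii) It is coNP-hard to decide whether every efficient schedule belongs to a supported solution, even for instances with at most three efficient schedules.*

*For arbitrary fixed $h\ne b$, statement (i) holds for the schedules of the efficient solutions within a given budget.*

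Proof: It is NP-complete to decide whether one linear equation with integer coefficients has a 0–1 solution [7]. Take this equation in (9), with $Z_1=Z_2=\sum_l2^lz_l$. The program has no efficient solution if the equation is unsolvable, and exactly one otherwise. By Theorem 3(i), the efficient solutions within the budget have two or three schedules, respectively.

If $h>7b$, these are all the efficient schedules by Theorem 3(iv). By parts (iii) and (iv), $P'$ and $P''$ belong to supported solutions and the third schedule does not. ∎

Unless P = NP, therefore, no algorithm lists the efficient schedules of (1)–(3) in time polynomial in the input and output. This remains true if the output is known to contain at most three schedules.

**Remark:** The constructions use demands with many digits, so strong NP-hardness is not asserted. The demands become integers if they and $c$ are multiplied by a common denominator. Theorems 3 and 4 do not cover $h=b$, and for $h\le7b$ they say nothing about efficient solutions beyond the budget.
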